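# Reversal quasi-Newton proximal methods: Superlinear convergence from one inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lemaréchal and Sagastizábal proved that the exact proximal algorithm, with their scalar "reversal" update based on proximal subgradients, has 2-step superlinearly convergent values on any strongly convex function, smooth or not. We give a short self-contained proof, which needs no preliminary convergence theorem and no distinction of cases. It shows that the decrease of the prox-parameter bounds the 2-step error ratio, up to a constant. Under the same assumption, a few more lines give 1-step superlinear convergence and an explicit global rate.

*Keywords:* Convex optimization; Proximal point; Quasi-Newton; Superlinear convergence

*AMS Classification:* Primary 65K05; Secondary 90C25; 90C53

## 1. Introduction, notation, earlier work

We are concerned with the problem

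$$\min_{x\in\mathbb{R}^N} f(x), \tag{1}$$

for a convex, possibly nondifferentiable, function $f:\mathbb{R}^N\to\mathbb{R}$. Except in Lemma 3.1 and Theorem 3.3, $f$ will be *strongly convex* with modulus $c>0$:

$$f(y)\geqslant f(x)+g^{\mathrm T}(y-x)+\tfrac12c|y-x|^2,\quad\text{for all }x,y\text{ and all }g\in\partial f(x). \tag{2}$$

Then (1) has a unique solution $\bar x$, and we set $\bar f:=f(\bar x)$.

The proximal-point algorithm [6,7] minimizes at each iteration the sum of $f$ and a quadratic penalty. Lemaréchal and Sagastizábal [4,5] proposed to update the penalty by "reversal" quasi-Newton formulae, derived from the Moreau–Yosida regularization. Their scalar, or "poor man's", variant is the pattern (AP2) of [5], with formulae (19) and (22) of that paper. It reads as follows.

**Reversal Poor Man's Algorithm (RPM)**

*Step 0.* Choose $x_1\in\mathbb{R}^N$, $\mu_1>0$ and $G_0\in\partial f(x_1)$. Start with $n=1$.

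*Step 1.* Let $x_{n+1}$ minimize $y\mapsto f(y)+\frac12\mu_n|y-x_n|^2$, and put $\xi:=x_{n+1}-x_n$. The optimality condition is

$$G_n:=-\mu_n\xi\in\partial f(x_{n+1}). \tag{3}$$

If $\xi=0$, stop.

*Step 2.* With $v:=G_n-G_{n-1}$, define $\mu_{n+1}$ by

$$\frac1{\mu_{n+1}}=\frac1{\mu_n}+\frac{v^{\mathrm T}\xi}{|v|^2}. \tag{4}$$

*Step 3.* Return to Step 1 with $n+1$ in place of $n$.

Formula (4) is the scalar secant rule of Barzilai and Borwein [1], applied to the reversal pair $(\xi+v/\mu_n,\,v)$. The vector $G_0$ is not specified in [5]. Any other first update giving $\mu_2>0$ is covered by starting (RPM) from $(x_2,\mu_2,G_1)$.

We have $\xi=0$ exactly when $x_n$ solves (1). Further proximal steps would then stay at $x_n$, so the asymptotic statements below would be trivial. We therefore consider runs that do not stop. In such a run, no $G_n$ vanishes.

The main convergence result of [5] for nonsmooth functions is its Theorem 4.4: under (2), (RPM) satisfies

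$$f(x_{n+1})-\bar f=o\big(f(x_{n-1})-\bar f\big). \tag{5}$$

The only earlier proof that we know is the original one. It starts from the convergence of $\{x_n\}$, which rests on a result of Correa and Lemaréchal [3], and splits according to the limit of $\mu_n$.

- If the limit is zero, it applies a separate superlinear convergence theorem, in the spirit of [7] (Theorem 2.3 of [5], itself based on Lemma 2.2 there).
- If the limit is positive, it deduces that $v^{\mathrm T}\xi/|v|^2\to0$. It then expands $|v|^2$ into three terms, estimates each of them and the numerator through values of $f$, and rearranges the result.

The split is needed because the increments of $1/\mu_n$ may fail to tend to zero. Those of $\mu_n$ always do, since $\{\mu_n\}$ is positive and decreasing. We show that they control the speed of convergence directly:

$$c\,|G_n|^2\leqslant(\mu_n-\mu_{n+1})\,|G_{n-1}|^2. \tag{6}$$

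Measuring the progress of a quasi-Newton method by a potential function of its metric is an established idea; see [2,8]. The closest precedent for (6) is Lemma 4.10 of Wang, Fadili and Ochs [9], where the decrease of a trace bounds a squared ratio of subgradient norms, up to a correction term. That lemma concerns a different algorithm: a regularized rank-one method for composite problems whose smooth part has a Lipschitz Hessian. Our observation is that, for (RPM), such an inequality holds with no correction and no smoothness, and takes one line to verify.

Section 2 contains the whole proof of (5), using only (2)–(4). Section 3 gives complements, none of which is needed for that proof.

## 2. Two-step superlinear convergence

We prove Theorem 4.4 of [5] with an explicit factor in place of the $o(\cdot)$.

**Theorem 2.1.** *Suppose that $f$ satisfies (2). Then the parameters $\mu_n$ of (RPM) are well defined, positive and decreasing. Inequality (6) holds for $n\geqslant1$, and*

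$$f(x_{n+1})-\bar f\leqslant\frac{\mu_1(\mu_n-\mu_{n+1})}{2c^2}\,\big(f(x_{n-1})-\bar f\big),\quad\text{for all }n\geqslant2. \tag{7}$$

*In particular, (5) holds and $f(x_n)\to\bar f$.*

**Proof.** Adding the two inequalities (2) between $x_n$ and $x_{n+1}$ gives $v^{\mathrm T}\xi\geqslant c|\xi|^2>0$. So (4) makes sense, and $0<\mu_{n+1}<\mu_n$. By (3), $\mu_n\xi=-G_n$ and $v+\mu_n\xi=-G_{n-1}$. Hence (4) gives

$$\mu_n-\mu_{n+1}=\frac{\mu_n^2\,v^{\mathrm T}\xi}{|v|^2+\mu_nv^{\mathrm T}\xi}\geqslant\frac{c\,|\mu_n\xi|^2}{|v+\mu_n\xi|^2}=\frac{c\,|G_n|^2}{|G_{n-1}|^2},$$

where the denominator has been increased by $\mu_nv^{\mathrm T}\xi+\mu_n^2|\xi|^2>0$. This is (6).

Minimize both sides of (2) over $y$, with $x=x_{n+1}$ and $g=G_n$:

$$2c\,\big(f(x_{n+1})-\bar f\big)\leqslant|G_n|^2.$$

For $n\geqslant2$, use (3) and the subgradient inequality at $x_n$:

$$|G_{n-1}|^2=\mu_{n-1}G_{n-1}^{\mathrm T}(x_{n-1}-x_n)\leqslant\mu_{n-1}\big(f(x_{n-1})-f(x_n)\big)\leqslant\mu_1\big(f(x_{n-1})-\bar f\big).$$

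Inserting these two bounds in (6) yields (7). The positive decreasing sequence $\{\mu_n\}$ converges, so the factor in (7) tends to $0$. □

**Remark 2.2.** The last two bounds are standard, and both appear in [5], the first with another constant. The simplification comes from (6), which serves equally well whether the limit of $\mu_n$ is zero or positive. Convergence of the iterates is now a consequence of the rate, since (2) gives $\frac12c|x_n-\bar x|^2\leqslant f(x_n)-\bar f$. □

## 3. Further convergence properties of the reversal updates

We first sharpen Theorem 2.1. Then we treat the two other situations studied in Section 4 of [5]: smooth functions, and the rank-one update.

### 3.1. One step instead of two

A single quotient governs both the iterates and the values.

**Lemma 3.1.** *Let $f$ be convex with a minimizer $\bar x$, and set $\bar f:=f(\bar x)$. Suppose that (3) holds with $\mu_n>0$ and $\xi\neq0$, and put*

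$$q_n:=\frac{|x_{n+1}-\bar x|}{|\xi|}=\frac{\mu_n|x_{n+1}-\bar x|}{|G_n|}.$$

*Then*

$$|x_{n+1}-\bar x|\leqslant\min\{1,q_n\}\,|x_n-\bar x|\quad\text{and}\quad f(x_{n+1})-\bar f\leqslant q_n\big(f(x_n)-\bar f\big).$$

**Proof.** The subgradient inequality at $x_{n+1}$ gives

$$0\leqslant f(x_{n+1})-\bar f\leqslant G_n^{\mathrm T}(x_{n+1}-\bar x). \tag{8}$$

Thus $\xi^{\mathrm T}(x_{n+1}-\bar x)\leqslant0$, so that $|x_n-\bar x|^2\geqslant|x_{n+1}-\bar x|^2+|\xi|^2$. The first claim follows. The last term in (8) is at most

$$q_n|G_n||\xi|=q_nG_n^{\mathrm T}(x_n-x_{n+1})\leqslant q_n\big(f(x_n)-f(x_{n+1})\big),$$

which proves the second. □

**Theorem 3.2.** *Suppose that $f$ satisfies (2). Then (RPM) satisfies*

$$|G_n|\leqslant\Big(\frac{\mu_1}{cn}\Big)^{n/2}|G_0|,\quad\text{for all }n\geqslant1, \tag{9}$$

*and its convergence is 1-step superlinear:*

$$|x_{n+1}-\bar x|=o\big(|x_n-\bar x|\big),\qquad f(x_{n+1})-\bar f=o\big(f(x_n)-\bar f\big). \tag{10}$$

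**Proof.** Put $r_n:=|G_n|/|G_{n-1}|$. By (6), $c\,r_n^2\leqslant\mu_n-\mu_{n+1}$, so $\sum_n r_n^2\leqslant\mu_1/c$. Hence $r_n\to0$. As in [8], the arithmetic–geometric mean inequality, applied to $r_1^2,\dots,r_n^2$, gives (9).

Adding the two inequalities (2) between $x_{n+1}$ and $\bar x$ shows that $c|x_{n+1}-\bar x|\leqslant|G_n|$ for all $n$. Therefore

$$\begin{aligned}\mu_n|x_{n+1}-\bar x|&\leqslant(\mu_n-\mu_{n+1})|x_{n+1}-\bar x|+\mu_{n+1}|x_{n+1}-x_{n+2}|+\mu_{n+1}|x_{n+2}-\bar x|\\&\leqslant\frac{\mu_n-\mu_{n+1}}{c}\,|G_n|+\Big(1+\frac{\mu_1}{c}\Big)|G_{n+1}|.\end{aligned}$$

Division by $|G_n|$ shows that $q_n\to0$, and Lemma 3.1 gives (10). □

### 3.2. Smooth functions with quadratic growth

For completeness we also recover Theorem 4.3 of [5], the other superlinear result for (RPM). The key point, that smoothness forces $\mu_n\to0$, is taken from [5].

**Theorem 3.3.** *Let $f$ be strictly convex, with a locally Lipschitz gradient and a minimizer $\bar x$. Suppose that, for some $\varepsilon,\ell>0$, we have $f(y)\geqslant\bar f+\ell|y-\bar x|^2$ whenever $|y-\bar x|\leqslant\varepsilon$. Then (RPM) satisfies (10).*

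**Proof.** Strict convexity gives $v^{\mathrm T}\xi>0$, so each $\mu_n$ is well defined and positive. By Lemma 3.1, the iterates stay in the ball of center $\bar x$ and radius $R:=\max\{\varepsilon,|x_1-\bar x|\}$.

For $y$ in this ball, apply the growth condition at $\bar x+(\varepsilon/R)(y-\bar x)$ and use convexity. This gives $f(y)\geqslant\bar f+\ell'|y-\bar x|^2$, with $\ell':=\ell\varepsilon/R$. By (8), $\ell'|x_{n+1}-\bar x|\leqslant|G_n|$, that is, $q_n\leqslant\mu_n/\ell'$.

Let $L>0$ be a Lipschitz constant of $\nabla f$ on the concentric ball of radius $3R$. That ball contains $x_{n+1}-v/L$, because $|v|/L\leqslant|\xi|\leqslant2R$. The convex function $h(y):=f(y)-G_{n-1}^{\mathrm T}y$ is minimal at $x_n$ and has gradient $v$ at $x_{n+1}$. Hence

$$h(x_{n+1})-v^{\mathrm T}\xi\leqslant h(x_n)\leqslant h(x_{n+1}-v/L)\leqslant h(x_{n+1})-\frac{|v|^2}{2L}.$$

By (4), $1/\mu_n$ increases by at least $1/(2L)$ at each iteration. So $\mu_n\to0$ and $q_n\to0$, and Lemma 3.1 gives (10). □

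### 3.3. The rank-one update

In (RPM), replace the penalty by $\frac12(y-x_n)^{\mathrm T}M_n(y-x_n)$, starting from a symmetric positive-definite matrix $M_1$. Then $G_n:=-M_n\xi\in\partial f(x_{n+1})$. Keep $v=G_n-G_{n-1}$, and replace (4) by the reversal symmetric rank-one formula

$$M_{n+1}=M_n-\frac{M_n\xi\xi^{\mathrm T}M_n}{D},\qquad D:=v^{\mathrm T}\xi+\xi^{\mathrm T}M_n\xi=-G_{n-1}^{\mathrm T}\xi. \tag{11}$$

For this method, Theorem 4.1 of [5] gives convergence but no rate. The proof of Section 2 carries over if we use the trace as a potential, as in [9].

**Theorem 3.4.** *Suppose that $f$ satisfies (2), and use (11) with $v=G_n-G_{n-1}$. Then each $M_n$ is positive definite, and (6) and (7) hold with $\mu_n:=\operatorname{tr}M_n$. In particular, (5) holds.*

**Proof.** Assume that $M_n$ is positive definite. As before, $v^{\mathrm T}\xi\geqslant c|\xi|^2>0$, so $D>\xi^{\mathrm T}M_n\xi$ and $D\geqslant c|\xi|^2$. For $z\neq0$, the Cauchy–Schwarz inequality in the metric $M_n$ gives $(z^{\mathrm T}M_n\xi)^2<D\,z^{\mathrm T}M_nz$. Thus $M_{n+1}$ is positive definite.

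Next, $cD^2\leqslant c|\xi|^2|G_{n-1}|^2\leqslant D|G_{n-1}|^2$. Taking traces in (11), we obtain (6):

$$\mu_n-\mu_{n+1}=\frac{|G_n|^2}{D}\geqslant\frac{c\,|G_n|^2}{|G_{n-1}|^2}.$$

Finally, the eigenvalues of $M_{n-1}$ are at most $\mu_{n-1}$, so

$$|G_{n-1}|^2\leqslant\mu_{n-1}G_{n-1}^{\mathrm T}M_{n-1}^{-1}G_{n-1}=\mu_{n-1}G_{n-1}^{\mathrm T}(x_{n-1}-x_n).$$

The proof now ends as that of Theorem 2.1. □

## 4. Conclusion

For a strongly convex function, inequality (6) makes every slow iteration of (RPM) cost a definite decrease of $\mu_n$, while the total decrease cannot exceed $\mu_1$. This gives the 2-step theorem of [5] directly, and it leads to the 1-step version and to an explicit rate.

Like the rates in [5], ours concern exact proximal points. In a bundle implementation, $G_n$ is only an approximate subgradient of $f$ at $x_{n+1}$, and the inequality $v^{\mathrm T}\xi\geqslant c|\xi|^2$ is no longer guaranteed. We claim no rate in that setting.
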